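\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{A note on the sample size of the Empirical Minimizer\\ in Gaussian importance sampling: the exponents $9$, $5$ and $9/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
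The translation used in Gaussian importance sampling can be chosen by minimizing an empirical second moment built from $n$ standard normal samples in $\R^d$. We determine how large $n$ must be, in the worst case, for this to succeed on an event of probability $p$. The answer is $d\,p^{-9+o(1)}$ for arbitrary events, $d\,p^{-5+o(1)}$ for monotone events and, in high dimension, $d\,p^{-9/8+o(1)}$ for convex events. For unbounded payoffs in $L^r$ the exponent is $((3r-2)/(r-2))^2$. For bounded payoffs we also give non-asymptotic bounds on the $L^1$-error of the minimum and the $L^2$-error of the minimizer, whose leading constants are optimal up to a universal factor. In the Black--Scholes model, two-asset basket Calls require exponents arbitrarily close to $9$, whereas any exponent above $9/8$ suffices for all basket Puts.
\end{abstract}

\textbf{\textit{Keywords--}} Empirical minimizer, Importance sampling, Rare events, Sample complexity

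\section{Introduction}

Let $Z\sim\mathcal N(0,I_d)$ and let $\varphi:\R^d\to\R$ be a payoff. For each $x\in\R^d$, the variable $\varphi(Z+x)e^{-\langle x,Z\rangle-|x|^2/2}$ has mean $\E[\varphi(Z)]$ and second moment
\begin{equation}\label{eq:V}
V(x)=\E[\varphi^2(Z)L_x(Z)]=e^{|x|^2}\,\E[\varphi^2(Z-x)],\qquad L_x(z):=e^{-\langle x,z\rangle+|x|^2/2}.
\end{equation}
The best translation is thus the minimizer $x^\star$ of $V$. It can be approached by stochastic approximation \cite{arouna,LP} or, following \cite{JL}, by the minimizer $X_n^\star$ of
$$V_n(x)=\frac1n\sum_{i=1}^n\varphi^2(Z_i)L_x(Z_i),$$
where the $Z_i$ are independent copies of $Z$. This problem is the leading example in the note of Bras \cite{bras} on losses with fast growth. For a fixed payoff of exponential growth and $d>2$, \cite[Proposition 3.1]{bras} bounds $\E|V_n(X_n^\star)-V(x^\star)|$ by $Cn^{-1/d+o(1)}$, and this is applied in the same way to basket Calls and to basket Puts.

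We ask what is hidden in the constant. Importance sampling matters most when the payoff lives on an event of small probability $p$, and then only relative errors are meaningful. \emph{How many samples, as a function of $p$ and $d$ alone, guarantee that $V_n(X_n^\star)$ and $V(X_n^\star)$ are close to $V(x^\star)$ in relative terms?} One needs $1/p$ samples to see the event, and $d/p$ is a natural guess. Because of the exponential growth of $L_x$, the correct answer is $d/p^9$, up to a factor $p^{o(1)}$. We also find the exponent under moment, monotonicity and log-concavity assumptions, and it turns out to separate Calls from Puts.

For a fixed payoff, central limit theorems are known for $X_n^\star$ \cite{JL} and for $V_n(X_n^\star)$ \cite{jonsson}. The latter paper raises the choice of $n$ and suggests basing it on an estimate of the asymptotic variance. Chatterjee and Diaconis \cite{CD} showed that the sample size needed to integrate against one given density is governed by the typical size of that density, and we use their truncation idea. Here the relevant density is known only through the equation $\nabla V(x^\star)=0$, and the work consists in finding how large this equation allows it to be. That a very unlikely region can dominate the variance goes back to Glasserman and Wang \cite{GW}; see also \cite{BHLZ}. Our two-component examples use their mechanism. The difficulty of estimating the variance of one fixed sampler is studied in \cite{CG,bengal}. A threshold in $n/d$ for covariance estimation by importance sampling is obtained in \cite{BMS}, with $p$ bounded away from $0$. We know of no earlier determination of the worst-case sample size for $X_n^\star$.

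Section \ref{sec:main} contains the statements and Section \ref{sec:app} the applications to option pricing. The three theorems are proved in Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3}.

\bigskip
\textsc{Notations}

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the law of $Z$ and $\|\cdot\|_r$ for the norm of $L^r(\gamma)$. The argument $Z$ of a function is often omitted inside an expectation. For $m\le d$, we identify $\R^m$ with $\R^m\times\{0\}\subset\R^d$.

The standard normal tail is $\bPhi$ and its hazard rate is $\Lambda=-\bPhi'/\bPhi$. We use Mills' inequalities in the form $s\le\Lambda(s)\le s+1/s$ for $s>0$.

The letters $c$ and $C$ stand for positive constants whose values may differ between occurrences, and $A\asymp B$ means $cA\le B\le CA$. ``With high probability'' means with probability tending to $1$.

\section{Main results}\label{sec:main}

Let $r\in(2,\infty]$ and let $\varphi$ be a Borel function with $0<\|\varphi\|_r<\infty$. The function $\log V-|\cdot|^2/2$ is a log-Laplace transform, so $\log V$ is smooth and $1$-strongly convex, as observed in \cite{JL}. Hence $x^\star$ is unique, and we put $V^\star=V(x^\star)$. The same applies to $V_n$ unless $V_n\equiv0$, in which case we set $X_n^\star=0$.

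We measure the rarity of the payoff by
$$p_r(\varphi):=\big(\|\varphi\|_2/\|\varphi\|_r\big)^{2r/(r-2)},\qquad p_\infty(\varphi):=\big(\|\varphi\|_2/\|\varphi\|_\infty\big)^2 .$$
If $\varphi=\one_A$, then $p_r(\varphi)=\gamma(A)$ for every $r$. We consider the following classes, each with its rarity $p$ and its exponent $\theta^\star$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{clcc}
 & Class of payoffs & $p$ & $\theta^\star$\\ \hline
(i) & $L^r(\gamma)$, for a fixed $r\in(2,\infty]$ & $p_r$ & $\big(\frac{3r-2}{r-2}\big)^2$, equal to $9$ if $r=\infty$\\
(ii) & bounded, non-negative, non-decreasing in each coordinate & $p_\infty$ & $5$\\
(iii) & bounded, non-negative, log-concave & $p_\infty$ & $9/8$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:exp}
Fix one of these classes.
\begin{enumerate}[label=(\alph*)]
\item Let $\theta>\theta^\star$. There are $c,C>0$, depending only on $\theta$ and on the class, such that for every $d\ge1$, every $\varphi$ in the class and every $n\ge dp^{-\theta}$, with probability at least $1-Cp^c$,
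$$\Big|\frac{V_n(X_n^\star)}{V^\star}-1\Big|+\Big|\frac{V(X_n^\star)}{V^\star}-1\Big|+|X_n^\star-x^\star|^2\le Cp^c .$$
\item Let $1<\theta<\theta^\star$. There are $c>0$ and a sequence of payoffs in the class, depending on $d_0$ coordinates and with $p\to0$, such that for any sequence of dimensions $d\ge d_0$ and for $n=\lceil dp^{-\theta}\rceil$, with high probability,
$$V_n(X_n^\star)\le p^{c}\,V^\star\quad\text{and}\quad V(X_n^\star)\ge p^{-c}\,V^\star .$$
Here $d_0=1$ in case (i), $d_0=2$ in case (ii) and $d_0\asymp\log^2(1/p)$ in case (iii). Except in case (i) with $r<\infty$, the payoffs are indicator functions.
\end{enumerate}
\end{theorem}

No relation between $d$ and $p$ is imposed beyond $d\ge d_0$, so the factor $d$ is sharp as well. For bounded payoffs we can also identify the logarithmic factors in the two errors considered in \cite{bras}.

\begin{theorem}\label{thm:const}
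For $p\le1/10$, put $\ell=\log(1/p)$ and $\kappa=(p\sqrt\ell)^{-9}$. There are universal constants $c,C,p_0>0$ such that:
\begin{enumerate}[label=(\alph*)]
\item For all $d,n\ge1$ and every bounded $\varphi$ with $p_\infty(\varphi)=p$,
$$\frac{\E|V_n(X_n^\star)-V^\star|}{V^\star}\le C\sqrt{\frac\kappa n}+C\,\frac{(d+\ell)\kappa}{n},\qquad \E|X_n^\star-x^\star|^2\le C\,\frac{(d+\ell)\kappa}{n}.$$
\item For all $d\ge1$ and $p\le p_0$, there is a set $A$ with $\gamma(A)=p$ such that, for $\varphi=\one_A$,
$$\liminf_{n\to\infty}\sqrt n\,\frac{\E|V_n(X_n^\star)-V^\star|}{V^\star}\ge c\sqrt\kappa,\qquad \liminf_{n\to\infty}n\,\E|X_n^\star-x^\star|^2\ge c\,(d+\ell)\kappa .$$
\end{enumerate}
\end{theorem}

Our last result describes $X_n^\star$ on both sides of the threshold. Informally, if the payoff depends on finitely many Gaussian features, then the empirical minimizer ignores the part of the payoff where the feature vector is longer than $\sqrt{2\log(n/d)}$.

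Let $b\to\infty$ be a rarity parameter, on which $d$ and $n$ may depend, and fix $m\ge1$. Write $z=(z',z'',z''')\in\R^m\times\R^k\times\R^{d-m-k}$. The feature map $U:\R^d\to\R^q$ is one of the following:
\begin{enumerate}[label=(\Alph*)]
\item $k=0$, $q=m$ and $U(z)=z'/b$;
\item $k=\lceil b^4\rceil$, $d\ge2k$, $q=m+1$ and $U(z)=b^{-1}\big(z',\,(k-|z''|^2)/\sqrt{2k}\big)$.
\end{enumerate}
Case (B) serves only for the exponent $9/8$. Its last feature is nearly Gaussian, but translations of size $b$ hardly move it. We assume that $\varphi^2=g_b\circ U$, and that there are a closed set $D\subset\R^q$, a bounded continuous $J:\R^q\to\R$ and $\varepsilon_b\to0$ such that
\begin{equation}\label{eq:H}
\begin{gathered}
g_b(y)\le e^{b^2(J(y)+\varepsilon_b(1+|y|))}\,\one_{\dist(y,D)\le\varepsilon_b}\quad\text{for all }y\in\R^q,\\
b^{-2}\log g_b\to J\quad\text{locally uniformly on the interior of }D.
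\end{gathered}
\end{equation}
We call $R\in(0,\infty]$ \emph{regular} if $D_R:=\{y\in D:|y|\le R\}$ is non-empty and is the closure of its interior. Denoting by $y'$ the first $m$ coordinates of $y$, we set
$$H_R(\xi):=\frac{|\xi|^2}2+\max_{y\in D_R}\Big\{J(y)-\frac{|y|^2}2-\langle\xi,y'\rangle\Big\},\qquad\xi\in\R^d .$$
This function is $1$-strongly convex. Its minimizer $\xi_R$ lies in $\R^m$ and does not depend on $d$.

\begin{theorem}\label{thm:ld}
Assume \eqref{eq:H} and that $\infty$ is regular.
\begin{enumerate}[label=(\alph*)]
\item For $\xi\in\R^m$ we have $b^{-2}\log V(b\xi)\to H_\infty(\xi)$. Moreover $|x^\star/b-\xi_\infty|\to0$ and $b^{-2}\log V^\star\to H_\infty(\xi_\infty)$.
\item If $R<\infty$ is regular and $b^{-2}\log(n/d)\to R^2/2$, then in probability
$$|X_n^\star/b-\xi_R|\to0\quad\text{and}\quad b^{-2}\log V_n(X_n^\star)\to H_R(\xi_R).$$
\item If in addition $\xi_R\ne\xi_\infty$, then for some $c>0$, with high probability, $V_n(X_n^\star)\le e^{-cb^2}V^\star$ and $V(X_n^\star)\ge e^{cb^2}V^\star$.
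\end{enumerate}
\end{theorem}

\begin{remark}
These theorems concern the one-stage minimization of \cite{JL,bras}. They do not cover schemes that move the sampling distribution, such as the multilevel algorithm of \cite{jonsson}. They also measure success by the second moment. An estimator with a large variance may still be accurate on most runs \cite{BHLZ}.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{A two-sided digital option}

With too few samples, minimizing the empirical variance can increase the true one.

\begin{proposition}\label{prop:digital}
Let $1<\sqrt\theta<\beta<3$, let $\varphi(z)=\one_{z_1\ge b}+\one_{z_1\le-\beta b}$, $p=\E[\varphi]$ and $n=\lceil dp^{-\theta}\rceil$. As $b\to\infty$, for any sequence of dimensions,
$$V_n(X_n^\star)=p^{2+o(1)}\quad\text{and}\quad V(X_n^\star)=p^{(\beta-1)^2-2+o(1)},$$
where the terms $o(1)$ tend to $0$ in probability.
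\end{proposition}
\begin{proof}
We are in case (A) with $m=1$, $J=0$, $D=(-\infty,-\beta]\cup[1,\infty)$ and $R=\sqrt\theta$, because $p=e^{-b^2(1/2+o(1))}$. Since $D_R=[1,R]$, we have $H_R(\xi)\ge|\xi-e_1|^2/2-1$, with equality at $\xi=e_1$. Thus $\xi_R=e_1$ and $H_R(\xi_R)=-1$. We conclude by Theorem \ref{thm:ld}(b) and the formula $V(x)=e^{|x|^2}(\bPhi(b+x_1)+\bPhi(\beta b-x_1))$.
\end{proof}

The empirical minimum therefore has the best conceivable order, $p^2$. Yet if $\theta<4+2\sqrt3\approx7.46$ we may take $\beta<1+\sqrt3$, and then $V(X_n^\star)$ exceeds the second moment $V(0)=p$ of crude Monte Carlo by a power of $1/p$.

\subsection{Basket Calls and Puts}

In the Black--Scholes model, the terminal value of a basket with positive weights has the form $\mathcal S(z)=\sum_{i=1}^d\omega_ie^{\langle\sigma_i,z\rangle}$, with $\omega_i>0$ and with linearly independent $\sigma_1,\dots,\sigma_d\in\R^d$. We first record a computation with two half-spaces.

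\begin{lemma}\label{lem:two}
In case (A), let $J=0$ and $D=\{\langle u_1,y\rangle\ge1\}\cup\{\langle u_2,y\rangle\ge\beta\}$, where $u_1,u_2$ are unit vectors with $\varrho:=\langle u_1,u_2\rangle<1$. Let $1<R^2<5-4\varrho$. If $\beta\in(1,2-\varrho)$ is close enough to $2-\varrho$, then $R$ is regular and $\xi_R\ne\xi_\infty$.
\end{lemma}
\begin{proof}
Regularity holds as soon as $\beta\ne R$. For $\xi\in\R^m$ we have $H_R(\xi)=|\xi|^2-\frac12\dist(-\xi,D_R)^2$, and the choice $y=u_1$ gives $H_R(\xi)\ge|\xi-u_1|^2/2-1$.

On the ball $\{|y+u_1|\le2\}$, the function $\langle u_2,\cdot\rangle$ reaches its maximum $2-\varrho$ only at $2u_2-u_1$, whose squared norm is $5-4\varrho>R^2$. Its maximum on $\{|y+u_1|\le2,\ |y|\le R\}$ is thus smaller than $2-\varrho$. For $\beta$ above this maximum, $\dist(-u_1,D_R)=2$, so $H_R(u_1)=-1$ and $\xi_R=u_1$.

On the other hand $0<\beta+\varrho<2$, so $H_\infty(\xi)=|\xi|^2-\frac12(\beta+\langle u_2,\xi\rangle)^2$ near $u_1$. Its gradient at $u_1$ is $2u_1-(\beta+\varrho)u_2\ne0$.
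\end{proof}

\begin{proposition}
\begin{enumerate}[label=(\alph*)]
\item Let $\varphi=(K-\mathcal S)_+$ and $p=\E[\varphi^2]/K^2$. For $\theta>9/8$ and $n\ge dp^{-\theta}$, the conclusion of Theorem \ref{thm:exp}(a) holds with constants depending only on $\theta$.
\item Let $\varphi=(\mathcal S-K)_+$ for a fixed basket, let $K\to\infty$, and let $\pi_K=\P(\mathcal S(Z)>K)$. If $\theta>9$ and $n\ge\pi_K^{-\theta}$, then $V_n(X_n^\star)/V^\star$ and $V(X_n^\star)/V^\star$ tend to $1$ in probability.
\item Let $\varrho\in(-1,1)$ and $1<\theta<5-4\varrho$. There is a basket of two assets whose log-returns have correlation $\varrho$ such that, for the Call with $K\to\infty$ and $n=\lceil\pi_K^{-\theta}\rceil$, we have $V_n(X_n^\star)/V^\star\to0$ and $V(X_n^\star)/V^\star\to\infty$ in probability.
\end{enumerate}
\end{proposition}
\begin{proof}
$\bullet$ The Put is the positive part of a concave function, hence log-concave. Since $\inf\mathcal S=0$, we have $\|\varphi\|_\infty=K$. This gives (a).

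$\bullet$ For the Call, suppose that $|\sigma_1|$ is the largest of the $|\sigma_i|$ and put $b=\log K/|\sigma_1|$. Let $D=\{y:\max_i\langle\sigma_i,y\rangle\ge|\sigma_1|\}$, whose interior is given by the strict inequality. We have $\varphi(by)\le Ce^{Cb|y|}$, and $\varphi(by)=0$ if $\dist(y,D)>C/b$. On any compact subset of the interior of $D$, $\varphi(by)\ge1$ for large $b$. So \eqref{eq:H} holds in case (A) with $m=d$ and $J=0$, both for $\one_{\varphi>0}$ and for every positive power of $\varphi$.

As $\dist(0,D)=1$, Theorem \ref{thm:ld}(a) at $\xi=0$ shows that $\pi_K$ and all the moments $\E[\varphi^r]$ are $e^{-b^2(1/2+o(1))}$. Hence $p_r(\varphi)=\pi_K^{1+o(1)}$ for every $r\in(2,\infty)$, and (b) follows from Theorem \ref{thm:exp}(a) with $r$ large.

$\bullet$ For (c), take $\sigma_1=u_1$ and $\sigma_2=u_2/\beta$, where $u_1,u_2\in\R^2$ and $\beta$ are as in Lemma \ref{lem:two} with $R=\sqrt\theta$. Then apply Theorem \ref{thm:ld}(c).
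\end{proof}

For instance, a Call on two independent assets whose volatility ratio is slightly below $2$ already needs an exponent of nearly $5$.

\section{Proof of Theorem \ref{thm:exp}}\label{sec:p1}

\subsection{The tilted measure at the optimum}

Put $f=\varphi^2$ and $\lambda=1-2/r\in(0,1]$, with $r=\infty$ in cases (ii) and (iii). Multiplying $\varphi$ by a constant, we may assume that
$$\E[f]=p,\qquad\|f\|_{r/2}=p^{1-\lambda}.$$
In particular $0\le f\le1$ when $r=\infty$. We may also assume that $\ell=\log(1/p)\ge1$. We define
$$t=|x^\star|,\qquad w=fL_{x^\star}/V^\star,\qquad \nu(dz)=w(z)\gamma(dz),\qquad Y=Z-x^\star .$$
Then $\E[w]=1$, and $\nabla V(x^\star)=0$ reads $\E[wY]=0$. For every $h\in\R^d$,
\begin{equation}\label{eq:shift}
f(z)L_{x^\star+h}(z)=V^\star w(z)\,e^{|h|^2/2-\langle h,z-x^\star\rangle}.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
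\item We have $t^2\le2\ell$ and $w(z)\le p^{-3}f(z)e^{-\langle x^\star,z\rangle}$.
\item For $s>1/\lambda$ and every Borel set $E$, we have $\nu(E)\le p^{-(2+\lambda+s)}\gamma(E)^{\lambda-1/s}$.
\item For all $h\in\R^d$, we have $\E[w\langle h,Y\rangle^2]\le C\ell|h|^2$ and $V(x^\star+h)\le V^\star e^{C\ell|h|^2}$, where $C$ depends only on $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu=\E[fZ]/p$. By the inequalities of Jensen and H\"older, for all $y\in\R^d$,
$$pe^{\langle y,\mu\rangle}\le\E[fe^{\langle y,Z\rangle}]\le p^{1-\lambda}e^{|y|^2/(2\lambda)}.$$
The choice $y=\lambda\mu$ gives $|\mu|^2\le2\ell$. Since $\nabla\log V(0)=-\mu$, strong convexity gives $t\le|\mu|$. The choice $y=-x^\star$ then gives $\E[fe^{-\langle x^\star,Z\rangle}]\ge p^3$, and (a) follows.

For (b), apply H\"older's inequality to $f\cdot e^{-\langle x^\star,z\rangle}\cdot\one_E$ with the exponents $r/2$, $s$ and $1/(\lambda-1/s)$, and use $e^{st^2/2}\le p^{-s}$.

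Let $u$ be a unit vector. By (b) with $s=2/\lambda$, for all $v\ge0$,
$$\nu(|\langle u,z\rangle|>v)\le\min\big(1,e^{C\ell-\lambda v^2/4}\big)\le2e^{-cv^2/\ell}.$$
The variable $\langle u,z\rangle$ is therefore sub-Gaussian under $\nu$, with mean $\langle u,x^\star\rangle$. Hence $\E[we^{-\langle h,Y\rangle}]\le e^{C\ell|h|^2}$ for all $h$, see \cite[Proposition 2.5.2 and Lemma 2.6.8]{vershynin}. Together with \eqref{eq:shift}, this gives (c).
\end{proof}

The next lemma replaces any uniform law of large numbers. Let $0\le\widetilde w\le w$ be a Borel function and set
$$W_n=\frac1n\sum_{i=1}^nw(Z_i),\qquad\widetilde W_n=\frac1n\sum_{i=1}^n\widetilde w(Z_i),\qquad\widetilde G_n=\frac1n\sum_{i=1}^n\widetilde w(Z_i)(Z_i-x^\star).$$

\begin{lemma}\label{lem:sandwich}
Assume that $\widetilde W_n>0$, and put $\zeta=\widetilde G_n/\widetilde W_n$ and $h=X_n^\star-x^\star$. Then
$$\widetilde W_n\,e^{(|h-\zeta|^2-|\zeta|^2)/2}\le\frac{V_n(X_n^\star)}{V^\star}\le W_n .$$
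\end{lemma}
\begin{proof}
The upper bound is $V_n(X_n^\star)\le V_n(x^\star)$. For the lower bound, replace $w$ by $\widetilde w$ in \eqref{eq:shift} and apply Jensen's inequality with the weights $\widetilde w(Z_i)/(n\widetilde W_n)$.
\end{proof}

\subsection{The size of the weight}

We begin with the log-concave case. R\'enyi divergences of a log-concave density with respect to $\gamma$ are compared with one another in \cite{FMP}, and the use of stochastic control to get convexity of Gaussian log-Laplace transforms appears in \cite{chen}. The new point below is the comparison with $\log(1/p)$, which comes from the optimality of $x^\star$.

\begin{lemma}\label{lem:98}
Let $f:\R^d\to[0,1]$ be log-concave with $\E[f]=e^{-\ell}>0$. For every $\alpha\ge1$,
$$\log\E[w^\alpha]\le\tfrac98\,\alpha(\alpha-1)\,\ell .$$
\end{lemma}
\begin{proof}
Write $f=e^{-\psi}$, where $\psi\ge0$ is convex and, after a change on a null set, lower semicontinuous. The functions $\psi_j=\inf_y\{\psi(y)+j|\cdot-y|\}$ are non-negative, convex and Lipschitz, and they increase to $\psi$. The corresponding functions $\log V$ are $1$-strongly convex and converge pointwise, so their minimizers and minima converge. By Fatou's lemma we may thus assume that $\psi$ is Lipschitz.

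Let $B$ be a Brownian motion in $\R^d$, and let $\mathbb H$ be the Hilbert space of progressively measurable processes with $\|v\|^2=\E\int_0^1|v_s|^2ds<\infty$. We view $\R^d$ as the subspace of deterministic constant processes. The formula of Bou\'e--Dupuis and Borell \cite{BD,borell} states that, for Lipschitz $\chi:\R^d\to\R$,
\begin{equation}\label{eq:BD}
\log\E[e^{\chi(Z)}]=\sup_{v\in\mathbb H}\Big\{\E\,\chi\Big(B_1+\int_0^1v_sds\Big)-\frac{\|v\|^2}2\Big\}.
\end{equation}
(It is usually stated for bounded $\chi$. The Lipschitz case follows by truncation, since the supremum can be restricted to a ball depending only on the Lipschitz constant.)

The functional $\Psi(v)=\E\,\psi(B_1+\int_0^1v_sds)$ is non-negative, convex and continuous on $\mathbb H$. By \eqref{eq:BD},
$$F(x):=-\log\E[f(Z-x)]=\min_{v\in\mathbb H}\big\{\Psi(v)+\tfrac12\|v+x\|^2\big\}.$$
Let $y\in\mathbb H$ be the minimizer for $x=x^\star$, and let $g=y+x^\star$. The optimality of $y$ means that
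\begin{equation}\label{eq:subgrad}
\Psi(v)\ge\Psi(y)-\langle g,v-y\rangle\qquad\text{for all }v\in\mathbb H .
\end{equation}
Since $\log V=|\cdot|^2-F$, we have $\nabla F(x^\star)=2x^\star$. The function $s\mapsto\Psi(y)+\frac12\|y+sx^\star\|^2-F(sx^\star)$ is non-negative and vanishes at $s=1$. Differentiating there gives $\langle g,x^\star\rangle=2t^2$. Consequently
$$2t\le\|g\|,\qquad\langle g,y\rangle=\|g\|^2-2t^2,\qquad\|y\|^2=\|g\|^2-3t^2 .$$

We claim that $\|y\|^2/2\le\frac98\ell$. If $g=0$, then $y=0$. Otherwise put $\tau=t^2/\|g\|^2\le1/4$ and $\rho=(1-2\tau)\|g\|\in(0,\|g\|]$. From \eqref{eq:subgrad} and $\Psi\ge0$ we get
$$\Psi(v)\ge\|g\|\,(\rho-\|v\|)_+\ge\rho\,(\rho-\|v\|),$$
so that $\ell=F(0)\ge\rho^2/2$. The identity $9(1-2\tau)^2-8(1-3\tau)=(1-6\tau)^2$ gives $\|y\|^2\le\frac98\rho^2$, which proves the claim.

Finally, $\log w(z)=-\psi(z)-\langle x^\star,z\rangle-t^2/2+F(x^\star)$. Using \eqref{eq:subgrad} again,
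$$\E\log w\Big(B_1+\int_0^1v_sds\Big)=\Psi(y)-\Psi(v)-\langle x^\star,v\rangle+\frac{\|g\|^2-t^2}2\le\langle y,v\rangle-\frac{\|y\|^2}2 .$$
Formula \eqref{eq:BD} with $\chi=\alpha\log w$ now yields $\log\E[w^\alpha]\le\alpha(\alpha-1)\|y\|^2/2$.
\end{proof}

\begin{proposition}\label{prop:tail}
In each of the classes (i)--(iii) and for $\theta>\theta^\star$, we have $\nu(w>p^{-\theta})\le p^c$, where $c>0$ depends only on $\theta$ and on the class.
\end{proposition}
\begin{proof}
$\bullet$ Case (i). By Markov's inequality, $\gamma(w>p^{-\theta})\le p^\theta$. We apply Lemma \ref{lem:basic}(b) with $s=\sqrt\theta>\sqrt{\theta^\star}=1+2/\lambda$. The resulting exponent of $p$ is
$$\lambda s^2-2s-2-\lambda=(s+1)\big(\lambda(s-1)-2\big)>0 .$$

$\bullet$ Case (ii). If $t=0$, then $w\le p^{-3}$ and there is nothing to prove. Otherwise let $u=x^\star/t$. The function $x\mapsto\log\E[f(Z-x)]$ is non-increasing in each coordinate, and its gradient at $x^\star$ is $-2x^\star$. So $u$ has non-negative coordinates and $f$ is non-decreasing along $u$. Chebyshev's association inequality in the variable $\langle u,Z\rangle$ gives, for $s\ge0$,
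$$\nu(\langle u,z\rangle<-t-s)=\frac{\E[f(Z-x^\star)\one_{\langle u,Z\rangle<-s}]}{\E[f(Z-x^\star)]}\le e^{-s^2/2}.$$
For $s=\varepsilon\sqrt{2\ell}$ the right-hand side is $p^{\varepsilon^2}$. Outside this half-space, Lemma \ref{lem:basic}(a) gives $w\le p^{-3}e^{t^2+ts}\le p^{-5-2\varepsilon}$. We take $\varepsilon=(\theta-5)/2$.

$\bullet$ Case (iii). By Lemma \ref{lem:98}, $\nu(w>p^{-\theta})\le p^{\theta(\alpha-1)}\E[w^\alpha]\le p^{(\alpha-1)(\theta-9\alpha/8)}$. We take $1<\alpha<8\theta/9$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}(a)}

\begin{proof}
Enlarging $C$, we may assume that $p$ is small. Fix $\theta'\in(\theta^\star,\theta)$ and put $T=p^{-\theta'}$, $\eta=\nu(w>T)$ and $\widetilde w=w\one_{w\le T}$. Since $\widetilde w^2\le Tw$,
$$\E|W_n-\widetilde W_n|=\eta,\qquad\E|\widetilde W_n-1|\le\eta+\sqrt{T/n}.$$
As $\E[wY]=0$, we have $\E[\widetilde G_n]=-\E[wY\one_{w>T}]$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:basic}(c), the scalar product of this vector with any unit vector is at most $\sqrt{C\ell\eta}$. Therefore
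$$\E|\widetilde G_n|^2\le C\ell\eta+\frac Tn\,\E[w|Y|^2]\le C\ell\Big(\eta+\frac{dT}n\Big).$$
Now $\eta\le p^c$ by Proposition \ref{prop:tail}, and $dT/n\le p^{\theta-\theta'}$. By Markov's inequality, outside an event of probability at most $Cp^c$, the quantities $|W_n-1|$, $|\widetilde W_n-1|$ and $|\zeta|$ are all at most $Cp^c$. Lemma \ref{lem:sandwich} then gives $|V_n(X_n^\star)/V^\star-1|\le Cp^c$ and
$$|h-\zeta|^2\le|\zeta|^2+2\log(W_n/\widetilde W_n)\le Cp^c .$$
So $|X_n^\star-x^\star|^2\le Cp^c$. The bound on $V(X_n^\star)$ follows from Lemma \ref{lem:basic}(c), after decreasing $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}(b)}

\begin{proof}
We take $g_b=e^{b^2J}\one_D$ in Theorem \ref{thm:ld}. In each example below $p=e^{-b^2(1/2+o(1))}$, so that $n=\lceil dp^{-\theta}\rceil$ corresponds to $R=\sqrt\theta$, and both $R$ and $\infty$ are regular. By Theorem \ref{thm:ld}(c), it is enough to check that $\xi_R\ne\xi_\infty$.

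$\bullet$ Case (i). We use (A) with $m=1$. Choose $\beta$ with $R<\beta<1+2/\lambda$. Let $D=(-\infty,-\beta]\cup[1,\infty)$, and let $J$ equal $0$ on $[1,\infty)$ and $(1-\lambda)(\beta^2-1)/2$ on $(-\infty,-\beta]$. Then $\E[f]=e^{-b^2(1/2+o(1))}$, and the same holds for $\E[f^{r/2}]$ if $r<\infty$. So $p$ has the stated order. As in Proposition \ref{prop:digital}, $\xi_R=1$.

In the definition of $H_\infty(1)$, the right half-line gives the value $-1$. The left one gives $\beta-\lambda(\beta^2-1)/2$, which is larger because $\lambda(\beta-1)<2$. For $\xi$ near $1$ the maximum is therefore attained at $y=-\beta$, and $H_\infty'(1)=1+\beta\ne0$.

$\bullet$ Case (ii). We use Lemma \ref{lem:two} with $m=2$, $u_1=e_1$ and $u_2=e_2$.

$\bullet$ Case (iii). We use (B) with $m=1$, $J=0$ and $D=\{y\in\R^2:\sqrt2\,y_1+y_2\ge\sqrt3\}$. The set $\{U\in D\}$ is convex, because the second component of $U$ is concave. Since $\dist(0,D)=1$, Theorem \ref{thm:ld}(a) shows that $p$ has the stated order.

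For $\xi\in\R$, the maximum defining $H_R(\xi)$ is attained only at the projection $y$ of $(-\xi,0)$ on the convex set $D_R$, and $H_R'(\xi)=\xi-y_1$. The same is true for $R=\infty$. The projection of $(-\sqrt6/4,0)$ on $D$ is $(\sqrt6/4,\sqrt3/2)$, so $\xi_\infty=\sqrt6/4$. If we had $\xi_R=\xi_\infty$, then $D_R$ would contain a point with $y_1=\sqrt6/4$, and hence with $y_2\ge\sqrt3/2$. This would force $R^2\ge3/8+3/4=9/8$, a contradiction.
\end{proof}

\begin{remark}
In case (i), no other rule based only on the pairs $(Z_i,\varphi(Z_i))$ has a smaller exponent. Indeed, for $d=1$, with high probability no sample falls below $-\beta b$. The payoff above and the payoff $\one_{z\ge b}$ then produce the same observations. Their minimizers are at a distance of order $b$, so by strong convexity every output is suboptimal by a factor $p^{-c}$ for one of them.
\end{remark}

\section{Proof of Theorem \ref{thm:const}}\label{sec:p2}

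We keep the notation of Section \ref{sec:p1}, with $r=\infty$. All constants in this section are universal.

\subsection{The second moment of the weight}

\begin{lemma}\label{lem:kappa}
We have $\E[w^2]\le C\kappa$ and $\E[w^2|Y|^2]\le C(d+\ell)\kappa$.
\end{lemma}
\begin{proof}
Define $a\ge1$ by $\bPhi(a)=p$. By Mills' inequalities, $a^2\asymp\ell$ and $\kappa\asymp e^{9a^2/2}$. Write $x^\star=tu$ with $|u|=1$, and put $S=\langle u,Z\rangle$. Since $(f-\one_{S\ge a})(e^{-tS}-e^{-ta})\ge0$ and $\E[f]=\P(S\ge a)$, we have $\E[fe^{-tS}]\ge e^{t^2/2}\bPhi(a+t)$. Thus
\begin{equation}\label{eq:env}
w\le e^{-tS-t^2/2}/\bPhi(a+t).
\end{equation}
It follows that $\E[w(S-a)_+]\le\Lambda(a+t)-(a+t)\le1/a$. Put $\bar a=a+1/a$ and $\delta=\bar a-t$. The optimality condition $\E[wS]=t$ gives $\E[w(a-S)_+]\le\delta$. Hence
$$\delta\ge0\quad\text{and}\quad\nu(S\le0)\le\delta/a .$$
In particular $t\le2a$, and \eqref{eq:env} yields $w\le Ca\,e^{a^2/2+t(a-S)}$. We set $s_0=3a+(\log a)/a$ and split $\E[w^2]=\int w\,d\nu$ into three parts.

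$\bullet$ On $\{S>0\}$ we have $w\le Ca\,e^{3a^2/2}\le C\kappa$.

$\bullet$ On $\{-s_0<S\le0\}$ we have $t(a-S)\le(\bar a-\delta)(a+s_0)\le4a^2+\log a+C-4a\delta$. This part is at most $Ca^2e^{9a^2/2}e^{-4a\delta}\cdot\delta/a\le C\kappa$.

$\bullet$ On $\{S\le-s_0\}$ we replace $t$ by $\bar a$. This part is at most
$$Ca^2e^{a^2+2a\bar a+2\bar a^2}\,\bPhi(s_0-2\bar a)\le Ca^2e^{5a^2}\,\bPhi\Big(a+\frac{\log a-2}a\Big)\le Ce^{9a^2/2}.$$

This proves the first bound. For the second, Lemma \ref{lem:basic}(a) gives $\|w\|_4^2\le p^{-14}$. For $M>0$ we have $\E[|Z|^4\one_{|Z|^2>M}]\le Ce^{-M/8}\E[e^{|Z|^2/4}]=Ce^{-M/8}2^{d/2}$. So
$$\E[w^2|Z|^2]\le M\,\E[w^2]+Cp^{-14}e^{-M/16}2^{d/4}.$$
We take for $M$ a large multiple of $d+\ell$ and use $|Y|^2\le2|Z|^2+4\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:const}(a)}

\begin{proof}
We use Lemma \ref{lem:sandwich} with $\widetilde w=w$ and write $G_n$ for $\widetilde G_n$. When $W_n>0$, it gives
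\begin{equation}\label{eq:sand2}
0\le W_n-\frac{V_n(X_n^\star)}{V^\star}\le\frac{|G_n|^2}{2W_n},\qquad|X_n^\star-x^\star|\le\frac{2|G_n|}{W_n}.
\end{equation}
Let $\Omega=\{W_n\ge1/2\}$. On $\Omega^c$ the relative error of $V_n(X_n^\star)$ is at most $1\le2|W_n-1|$. Since $W_n-1$ and $G_n$ are averages of centered i.i.d. variables, we obtain
\begin{equation}\label{eq:L1}
\frac{\E|V_n(X_n^\star)-V^\star|}{V^\star}\le2\sqrt{\frac{\E[w^2]}n}+\frac{\E[w^2|Y|^2]}n .
\end{equation}
With Lemma \ref{lem:kappa}, this is the first bound.

Next, $\E[|X_n^\star-x^\star|^2\one_\Omega]\le16\,\E|G_n|^2\le C(d+\ell)\kappa/n$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and Chernoff's bound give
$$\P(\Omega^c)\le e^{-n/(8\E[w^2])}\le e^{-cn/\kappa}.$$
The equation $\nabla V_n(X_n^\star)=0$ shows that $X_n^\star$ is either $0$ or a convex combination of the $Z_i$. Moreover $\E[\max_i|Z_i|^4]\le C(d+\log n)^2$. By the Cauchy--Schwarz inequality,
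$$\E[|X_n^\star-x^\star|^2\one_{\Omega^c}]\le C(d+\ell+\log n)e^{-cn/\kappa}\le C(d+\ell)\frac\kappa n,$$
where the last step uses $\log n\le C\ell+n/\kappa$.
\end{proof}

\begin{remark}
The proof of \eqref{eq:L1} does not use the boundedness of $\varphi$, and the right-hand side is finite if $\varphi\in L^r(\gamma)$ for some $r>4$. The rate in \cite[Proposition 3.1]{bras} can thus be replaced by $n^{-1/2}$ in every dimension, in agreement with the central limit theorem of \cite{jonsson}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:const}(b)}

\begin{proof}
Let now $a$ be a large parameter, let $s_0=3a+(\log a)/a$, and let $A=\{z_1\ge a\}\cup\{z_1\le-s_0\}$. Then $p=\gamma(A)\sim\bPhi(a)$ takes every small value, and $\kappa\asymp e^{9a^2/2}$. By symmetry $x^\star$ is a multiple of $e_1$, and $V(se_1)=V_+(s)+V_-(s)$ with
$$V_+(s)=e^{s^2}\bPhi(a+s),\qquad V_-(s)=e^{s^2}\bPhi(s_0-s).$$
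For $s=a+v/a$, Mills' inequalities give, uniformly in $|v|\le1$ as $a\to\infty$,
$$\frac{V_-}{V_+}\sim\frac{e^{4v}}{a^2},\qquad\frac{V_-'}{V_-}\sim4a,\qquad\frac va-\frac1{a+s}\le\frac{V_+'}{V_+}\le\frac va .$$
So $V_+'+V_-'$ is positive at $v=1$, and it is negative at $v=-1$ because $4e^{-4}<1$. Hence $x^\star=te_1$ with $|t-a|\le1/a$, and $\nu(z_1\le-s_0)\asymp a^{-2}$. Since $\bPhi(s_0)\asymp a^{-4}e^{-9a^2/2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:low}
\int_{\{z_1\le-s_0\}}w^2\,d\gamma\ge\frac{\nu(z_1\le-s_0)^2}{\bPhi(s_0)}\ge c\kappa .
\end{equation}

By \eqref{eq:sand2}, $\sqrt n(V_n(X_n^\star)/V^\star-1)$ converges in law to $\mathcal N(0,\E[w^2]-1)$ as $n\to\infty$. Fatou's lemma and \eqref{eq:low} give the first bound.

For a bounded payoff, \cite[Proposition 1.2]{JL} states that $\sqrt n(X_n^\star-x^\star)$ converges in law to $\mathcal N(0,\mathcal H^{-1}\Sigma\mathcal H^{-1})$, where
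$$\mathcal H=I_d+\E[wYY^\top],\qquad\Sigma=\E[w^2YY^\top].$$
Here both matrices are diagonal. For $j\ge2$ we have $\mathcal H_{jj}=2$ and $\Sigma_{jj}=\E[w^2]\ge c\kappa$, and \eqref{eq:low} also gives $\Sigma_{11}\ge ca^2\kappa$.

It remains to bound $\mathcal H_{11}$. Under $\nu$ conditioned on either component of $A$, the distance from $z_1$ to the endpoint of that component is the overshoot of a standard normal variable above a positive level. Its second moment is at most $1$. Therefore $\mathcal H_{11}\le C+Ca^2\nu(z_1\le-s_0)\le C$. The limiting covariance thus has trace at least $c(a^2+d-1)\kappa$, and Fatou's lemma gives the second bound.
\end{proof}

\section{Proof of Theorem \ref{thm:ld}}\label{sec:p3}

This section does not use the previous proofs. We write $f=\varphi^2$, without normalization.

\subsection{Proof of Theorem \ref{thm:ld}(a)}

\begin{proof}
For every $v\in\R^q$ we have $b^{-2}\log\E[e^{b^2\langle v,U\rangle}]\to|v|^2/2$. This is an equality for the Gaussian components. For the last component in case (B), and for $s\in\R$ and $b$ large,
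$$\log\E[e^{b^2sU_q}]=bs\sqrt{k/2}-\frac k2\log\big(1+bs\sqrt{2/k}\big)=\frac{b^2s^2}2+O(b).$$
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $U(Z)$ satisfies a large deviation principle with speed $b^2$ and rate $|y|^2/2$. The same limit shows that $b^{-2}\log\E[e^{Mb^2|U|}]$ remains bounded for every $M$, so Varadhan's lemma \cite[Section 4.3]{DZ} applies to continuous functions of linear growth.

For $\xi\in\R^m$ we have $L_{b\xi}=e^{b^2(|\xi|^2/2-\langle\xi,U'\rangle)}$. We use \eqref{eq:H} and Varadhan's upper bound on the closed set $\{\dist(y,D)\le\varepsilon,\ |y|\le R'\}$, and then let $\varepsilon\to0$. For every $R'\le\infty$ with $D_{R'}\ne\emptyset$, this gives
\begin{equation}\label{eq:varadhan}
\limsup_{b\to\infty}b^{-2}\log\E[fL_{b\xi}\one_{|U|\le R'}]\le H_{R'}(\xi).
\end{equation}
For $R'=\infty$, the matching lower bound comes from small balls around interior points of $D$, which are dense in $D$.

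The function $V$ is invariant under $(x',x'',x''')\mapsto(x',-x'',-x''')$, so $x^\star\in\R^m$. The functions $\xi\mapsto b^{-2}\log V(b\xi)$ are $1$-strongly convex on $\R^m$ and converge pointwise to $H_\infty$. Their minimizers and minima therefore converge.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ld}(b) and (c)}

We first show that a region containing many more than $d$ samples contributes to $V_n$ at every point.

\begin{lemma}\label{lem:lower}
For every $\varepsilon>0$, with high probability,
$$b^{-2}\log V_n(b\xi)\ge H_R(\xi)-\varepsilon(1+|\xi|)\qquad\text{for all }\xi\in\R^d .$$
\end{lemma}
\begin{proof}
Let $Q$ be a closed ball with center $y$ and radius $\delta$ contained in the interior of $D_R$. We have $\P(U\in Q)\ge e^{-b^2(|y|^2/2+o(1))}$ and $|y|<R$, so $n\P(U\in Q)/d\to\infty$. With high probability, the number $N$ of indices $i$ with $U(Z_i)\in Q$ is at least $n\P(U\in Q)/2$. Let $\overline Z$ be the average of these $N$ samples.

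Conditionally on $(Z_i',|Z_i''|)_{i\le n}$, the corresponding vectors $(Z_i'',Z_i''')$ are independent and centered. Their second moments are at most $2d$ for large $b$, since $|Z_i''|^2\le k+Rb\sqrt{2k}$. Their average thus has conditional second moment at most $2d/N$. It follows that $|\overline Z/b-y'|\le2\delta$ with high probability.

We keep only these $N$ terms in $V_n$ and apply Jensen's inequality. Simultaneously for all $\xi\in\R^d$,
$$b^{-2}\log V_n(b\xi)\ge\frac{|\xi|^2}2+\inf_QJ-\frac{|y|^2}2-\langle\xi,y'\rangle-2\delta|\xi|-o(1).$$
Since $R$ is regular, the compact set $D_R$ has arbitrarily fine finite nets made of interior points. We apply the last inequality at each point of such a net, with $\delta$ small.
\end{proof}

In contrast, a region containing many fewer than $d$ samples can be removed at almost no cost, by interpolating in the unused coordinates. The same mechanism underlies benign overfitting in regression \cite{BLLT}.

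\begin{lemma}\label{lem:upper}
For every $\varepsilon>0$, with high probability, $b^{-2}\log V_n(X_n^\star)\le H_R(\xi_R)+\varepsilon$.
\end{lemma}
\begin{proof}
By compactness, we can choose a finite $R'>R$ such that $H_{R'}(\xi_R)\le H_R(\xi_R)+\varepsilon/2$. Let $I=\{i\le n:|U(Z_i)|>R'\}$. By the large deviation upper bound and Markov's inequality, for some $c>0$ the event $\Omega=\{|I|\le de^{-cb^2}\}$ has high probability.

We define a vector $h$ in the third block of coordinates, whose dimension is $d_1=d-m-k$. Put $h=0$ if $I$ is empty or if $\Omega$ fails. Otherwise $d\ge e^{cb^2}$, so that $d_1\ge d/2$ for large $b$, and we let $h$ be the solution of minimal norm of
$$\langle h,Z_i'''\rangle=b^3,\qquad i\in I .$$
Conditionally on $(Z_i',Z_i'')_{i\le n}$, the matrix $\Gamma$ with rows $Z_i'''$, $i\in I$, is standard Gaussian. We have $|h|^2=b^6\,\one^\top(\Gamma\Gamma^\top)^{-1}\one$, where $\one$ is the vector of ones. By the formula for the mean of an inverse Wishart matrix, the conditional expectation of $|h|^2$ is
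$$\frac{b^6|I|}{d_1-|I|-1}\le Cb^6e^{-cb^2}.$$
Hence $\Omega'=\Omega\cap\{|h|\le1\}$ has high probability.

Let $x=b\xi_R$. As $\langle x,h\rangle=0$, we have $L_{x+h}=L_xL_h$. We condition on $(Z_i',Z_i'')_{i\le n}$ and on $(Z_i''')_{i\in I}$. This determines $h$, $\Omega'$ and all the values $f(Z_i)L_x(Z_i)$. On $\Omega'$, we have $L_h(Z_i)\le e^{1-b^3}$ for $i\in I$, while for $i\notin I$ the conditional expectation of $L_h(Z_i)$ is $e^{|h|^2}\le e$. By \eqref{eq:varadhan},
$$\E[V_n(x+h)\one_{\Omega'}]\le e\,\E[fL_x\one_{|U|\le R'}]+e^{1-b^3}V(x)\le e^{b^2(H_{R'}(\xi_R)+o(1))}.$$
We conclude by Markov's inequality, since $V_n(X_n^\star)\le V_n(x+h)$.
\end{proof}

We can now complete the proof of Theorem \ref{thm:ld}.
\begin{proof}
Let $\hat\xi=X_n^\star/b$. By Lemmas \ref{lem:lower} and \ref{lem:upper} and the strong convexity of $H_R$, with high probability,
$$H_R(\xi_R)+\tfrac12|\hat\xi-\xi_R|^2-\varepsilon(1+|\hat\xi|)\le b^{-2}\log V_n(X_n^\star)\le H_R(\xi_R)+\varepsilon .$$
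As $\varepsilon>0$ is arbitrary, this proves (b). Part (c) follows from (a), (b) and the inequalities
\[
H_\infty(\xi_\infty)\ge H_R(\xi_\infty)\ge H_R(\xi_R)+\tfrac12|\xi_\infty-\xi_R|^2,\qquad V(X_n^\star)\ge V^\star e^{|X_n^\star-x^\star|^2/2}.\qedhere
\]
\end{proof}

\end{document}
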